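# A summability test for the convergence rates of the Douglas-Rachford and Peaceman-Rachford algorithms under uniform monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slowly the Douglas-Rachford and Peaceman-Rachford algorithms can converge to a zero of the sum of two maximally monotone operators in Hilbert space. One operator is uniformly monotone with modulus $\phi$ and the other has a modulus $\psi\le\phi$, possibly $0$. The moduli are normalized so that $\phi(t)/t^2$ and $\psi(t)/t^2$ are nondecreasing, and the relaxation parameters lie in $[0,2]$ and have divergent sum. We give an explicit function $\kappa$ such that, up to absolute factors in the errors, a single run started within distance $d$ of a fixed point can have error at least $2^{-l}$ at step $n_l$ for every $l$ if and only if $\sum_l\kappa(2^{-l},n_l)\le d^2$. It follows that the uniform rates extracted by Treusch and Kohlenbach for these two algorithms are optimal for every such modulus, up to an absolute factor in the accuracy. Individual runs satisfy a stronger summability condition, which is also best possible.

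**Keywords:** Uniformly monotone operators, Douglas-Rachford, Peaceman-Rachford, lower bounds, metastability, proof mining.

**Mathematics Subject Classification (2020):** 47H05, 47J25, 03F10.

## 1 Introduction

This paper gives matching lower and upper bounds for two algorithms that compute a zero of a sum $\mathsf A+\mathsf B$ of maximally monotone operators. Treusch and Kohlenbach [12] analyzed the strong convergence proofs for these algorithms by proof mining. In terms of a modulus $\phi$ of uniform monotonicity, and with constants suppressed, they showed the following.

(i) If one operator is uniformly monotone, the error of the unrelaxed Douglas-Rachford algorithm stays below $\varepsilon$ after $\phi(\varepsilon)^{-2}$ steps.

(ii) If both are, the error of the Peaceman-Rachford algorithm stays below $\varepsilon$ after $1/\phi(\phi(\varepsilon))$ steps. This rests on [7, 9].

(iii) If only $\mathsf B$ is, the latter algorithm has a rate of metastability.

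The rates in (i) and (ii) look wasteful, since one of the first $1/\phi(\varepsilon)$ iterates already has error below $\varepsilon$. We show that all three bounds are nevertheless optimal up to an absolute factor in $\varepsilon$. This holds whenever $\phi(t)/t^2$ is nondecreasing, which can be arranged at the price of a factor $4$ in the modulus (Proposition 1.3).

A worst-case bound allows the operators to change with $\varepsilon$. Our main result, Theorem 2.2, describes what a *single* run can do at all accuracies together. It assigns an explicit cost to having error $\varepsilon$ at step $n$. Up to absolute factors in the errors, a list of such events, one for each dyadic $\varepsilon$, occurs in some run exactly when the total cost is at most the squared initial distance to a fixed point. The theorem covers two different moduli $\psi\le\phi$ and all relaxation parameters in $[0,2]$ with divergent sum.

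For example, consider the unrelaxed Douglas-Rachford algorithm with one strongly monotone operator, and let $\delta_n\downarrow0$. There is a run with $\sup_{k\ge n}\|x_k-x\|\ge c\delta_n$ for some $c>0$ and all $n$ if and only if
$$\sum_{n\ge1}\frac{\delta_n^2}{\sqrt n}<\infty .$$

Apart from [12], the closest earlier result is due to Davis and Yin [5, Theorem 2.1]. For strongly convex minimization they prove $\|x_n-x\|=o(n^{-1/4})$ by comparing $\|x_n-x\|^2$ with the square summable fixed point residual. That comparison permits $\delta_n=n^{-1/4}(\log n)^{-\beta}$ for every $\beta>1/4$, whereas the exact condition for monotone operators is $\beta>1/2$. They also ask whether their best-iterate rate $o(n^{-1/2})$ holds for the whole sequence. For monotone operators the answer is no. Our examples are not subdifferentials and their dimension is unrestricted, so we claim no lower bounds for minimization or in a fixed dimension.

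Other related results concern complexity bounds for two strongly monotone operators [10], the exact worst-case residual [1], objective values when one function is smooth [8], and linear convergence under additional Lipschitz assumptions [6]. Without uniform monotonicity, convergence can be arbitrarily slow [4].

Our upper bound applies uniform monotonicity between two iterates, which shows that a large error persists for a long time. In our examples a shift carries a wide pulse into a plane which the two reflected resolvents rotate in opposite directions. The rotations cancel in the iteration but remain visible in the resolvents. Shifts and sums of Bernoulli variables have been used for Krasnoselski-Mann iterations in [3], and orthogonal sums of slow examples appear in [4].

### 1.1 Basic Notions and Propositions

Throughout, $\mathcal H$ is a real Hilbert space and $0\in\mathbb N$. We write $J_{\mathsf A}=(\mathsf{Id}+\mathsf A)^{-1}$ and $R_{\mathsf A}=2J_{\mathsf A}-\mathsf{Id}$, and $N_C$ is the normal cone operator of a closed convex set $C$. The following facts are standard.

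**Proposition 1.1** (see Chapters 21, 23, 25 and 26 of [2]).

(i) *A monotone operator $\mathsf A$ is maximally monotone iff $\mathsf{Id}+\mathsf A$ is onto. Then $J_{\mathsf A}$ and $R_{\mathsf A}$ are nonexpansive.*

(ii) *If $T:\mathcal H\to\mathcal H$ is nonexpansive, the operator $\mathsf M_T$ with graph $\{(\frac12(v-Tv),\frac12(v+Tv)):v\in\mathcal H\}$ is maximally monotone and $R_{\mathsf M_T}=-T$.*

(iii) *If $\mathsf A$ is maximally monotone and its domain meets the interior of $C$, then $\mathsf A+N_C$ is maximally monotone.*

(iv) *For maximally monotone $\mathsf A,\mathsf B$ one has $\mathsf{zer}(\mathsf A+\mathsf B)=J_{\mathsf B}(\mathsf{Fix}(R_{\mathsf A}R_{\mathsf B}))$.*

**Definition 1.2.** Let $\chi:[0,\infty)\to[0,\infty)$. An operator $\mathsf A$ is *$\chi$-monotone* if
$$\forall (x,u),(x',u')\in\mathsf{gra}(\mathsf A)\ \big(\langle x-x',u-u'\rangle\ge\chi(\|x-x'\|)\big).$$
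We call $\chi$ a *gauge* if $\chi(0)=0$ and $\chi(t)/t^2$ is nondecreasing on $(0,\infty)$.

A gauge is nondecreasing and satisfies $\chi(\theta t)\le\theta^2\chi(t)$ for $\theta\in[0,1]$. Little is lost by considering only gauges. The subdivision argument which shows this is familiar from uniformly convex functions [13]; see also [9].

**Proposition 1.3.** *Let $\mathsf A$ be maximally monotone with at least two points in its domain, and $\chi$-monotone for a nondecreasing $\chi$. Then $\hat\chi(t):=t^2\sup_{0<s\le t}\chi(s)/s^2$, with $\hat\chi(0):=0$, is a gauge, $\hat\chi\ge\chi$, and $\mathsf A$ is $\hat\chi/4$-monotone.*

*Proof.* Take $(x,u),(x',u')\in\mathsf{gra}(\mathsf A)$ and $0<s<t:=\|x-x'\|$. The largest integer $k$ with $ks<t$ satisfies $k\ge t/(2s)$. For $\delta>0$, let $v_0,\dots,v_k$ be equally spaced on the segment from $x+\delta u$ to $x'+\delta u'$, and write $v_i=x_i+\delta u_i$ with $u_i\in\mathsf Ax_i$.

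The $k$ numbers $\|x_{i+1}-x_i\|$ have sum at least $t$. Each is at most $\|v_k-v_0\|/k$, which tends to $t/k$ as $\delta\to0$. So each exceeds $s$ for small $\delta$, and
$$\langle u'-u,v_k-v_0\rangle=k\sum_{i<k}\langle u_{i+1}-u_i,v_{i+1}-v_i\rangle\ge k^2\chi(s).$$
Letting $\delta\to0$ gives $\langle u'-u,x'-x\rangle\ge t^2\chi(s)/(4s^2)$, which also holds for $s=t$. In particular $\hat\chi$ is finite at one positive argument, hence everywhere. The other claims are clear. □

A family $(s_l)_{l\in I}$ of positive numbers, $I\subseteq\mathbb N$, is *lacunary* if $s_m\le s_l/2$ whenever $l<m$. Summing a geometric series gives, for every gauge $\chi$,
$$\sum_{l:\ s_l\le t}\chi(s_l)\le\tfrac43\chi(t).\tag{$*$}$$

**Lemma 1.4.** *Let $\phi$ be a gauge, $\varepsilon_l=2^{-l}\varepsilon_0>0$, and $s_l>0$ for $l\in I$. There is a lacunary family $\tilde s_l\le s_l$ with*
$$\sum_{l\in I}\frac{\phi(\varepsilon_l)^2}{\tilde s_l^2}\le\frac43\sum_{l\in I}\frac{\phi(\varepsilon_l)^2}{s_l^2}.$$

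*Proof.* The family $\tilde s_l:=\min\{2^{i-l}s_i:i\in I,\ i\le l\}$ is lacunary. Since $\phi(\varepsilon_l)\le4^{i-l}\phi(\varepsilon_i)$ for $i\le l$, we have $\phi(\varepsilon_l)^2/\tilde s_l^2\le\sum_{i\in I,\,i\le l}4^{i-l}\phi(\varepsilon_i)^2/s_i^2$. Now sum over $l$. □

## 2 Relaxed Splitting Algorithm

From now on $\psi\le\phi$ are gauges with $\phi(t)>0$ for $t>0$, and $(\lambda_n)\subseteq[0,2]$ satisfies $\sum\lambda_n=\infty$. We put
$$\Lambda_n:=\sum_{k<n}\lambda_k,\qquad\sigma_n:=\sum_{k<n}\lambda_k(2-\lambda_k).$$

**Definition 2.1.** A *run* consists of maximally monotone operators $\mathsf A,\mathsf B$ on some $\mathcal H$ with $\mathsf{zer}(\mathsf A+\mathsf B)\ne\emptyset$, a point $y_0$, and the sequences
$$x_n=J_{\mathsf B}y_n,\qquad z_n=J_{\mathsf A}(2x_n-y_n),\qquad y_{n+1}=y_n+\lambda_n(z_n-x_n).\tag{2.1.1}$$
One of the operators, called the *leading* one, must be $\phi$-monotone, and the other $\psi$-monotone. The zero $x$ of $\mathsf A+\mathsf B$ is then unique.

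Put $\hat x_n:=x_n$ if $\mathsf B$ is leading and $\hat x_n:=z_n$ if $\mathsf A$ is leading. The *error* is $e_n:=\|\hat x_n-x\|$. The run has *radius* $d>0$ if $\|y_0-y\|\le d$ for some $y\in\mathsf{Fix}(R_{\mathsf A}R_{\mathsf B})$.

A step size $\gamma$ is covered by passing to $\gamma\mathsf A,\gamma\mathsf B,\gamma\phi,\gamma\psi$. The *cost* of error $\varepsilon$ at step $n$ is
$$\kappa(\varepsilon,n):=\varepsilon^2+\inf_{0<s\le\varepsilon}\Big\{\frac{\phi(\varepsilon)^2}{s^2}+\sigma_ns^2+\Lambda_n\psi(s)\Big\}.$$
It is nondecreasing in $n$. Replacing $s$ by $\theta s$ shows that
$$\kappa(\theta\varepsilon,n)\le\theta^2\kappa(\varepsilon,n)\qquad(0<\theta\le1).\tag{2.1.2}$$

**Theorem 2.2.** *Let $d,\varepsilon_0>0$ and $\varepsilon_l:=2^{-l}\varepsilon_0$. Let $\emptyset\ne I\subseteq\mathbb N$ and $n_l\in\mathbb N$ for $l\in I$.*

(i) *If some run of radius $d$ has $e_{n_l}\ge6\varepsilon_l$ for all $l\in I$, then*
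$$\sum_{l\in I}\kappa(\varepsilon_l,n_l)\le d^2.\tag{2.2.1}$$

(ii) *If (2.2.1) holds, then for either choice of the leading operator there is a run of radius $d$ in a separable Hilbert space with*
$$\forall l\in I\ \Big(\min\{\|x_{n_l}-x\|,\|z_{n_l}-x\|\}\ge\frac{\varepsilon_l}{500}\Big).$$

### 2.1 Proving the Upper Bound

Fix a run of radius $d$. Put $r_n:=\|x_n-z_n\|$, and let $\bar e_n$ be the distance to $x$ of the iterate belonging to the non-leading operator. Parts (i)–(iii) of the next lemma are standard estimates, cf. [5, 12].

**Lemma 2.3.**

(i) *$r_{n+1}\le r_n\le d$, and $r_n>0$ if $e_n>0$.*

(ii) *$e_n^2+\phi(e_n)^2/e_n^2\le d^2$ if $e_n>0$.*

(iii) *$\sum_n\lambda_n\big((2-\lambda_n)r_n^2+2\phi(e_n)+2\psi(\bar e_n)\big)\le d^2$.*

(iv) *$\phi(\|\hat x_m-\hat x_n\|)\le2r_n^2(\Lambda_m-\Lambda_n)$ for $m\ge n$.*

*Proof.* Put $g_n:=x_n-z_n$, $u_n:=y_n-x_n\in\mathsf Bx_n$ and $w_n:=g_n-u_n\in\mathsf Az_n$. At the fixed point $y$ both resolvent values equal $x$, and the corresponding $g$ is $0$. Let $\Delta$ denote the difference between the values at two steps, or at one step and at $y$. Expanding gives
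$$\langle\Delta x,\Delta u\rangle+\langle\Delta z,\Delta w\rangle=\langle\Delta g,\Delta y\rangle-\|\Delta g\|^2.\tag{2.3.1}$$
In particular $\langle g_n,y_n-y\rangle\ge r_n^2+\phi(e_n)+\psi(\bar e_n)$. Together with $y_{n+1}=y_n-\lambda_ng_n$, this yields (iii) by telescoping, as well as $r_n\le\|y_n-y\|\le d$ and the last claim of (i).

With $R:=R_{\mathsf A}R_{\mathsf B}$ we have $Ry_n=y_n-2g_n$, and so
$$2r_{n+1}\le\|Ry_{n+1}-Ry_n\|+\|Ry_n-y_{n+1}\|\le\lambda_nr_n+(2-\lambda_n)r_n.$$
This completes (i).

For (ii), compare step $n$ with $y$. If $\mathsf B$ is leading, then $d^2\ge\|\Delta x+\Delta u\|^2\ge e_n^2+\|\Delta u\|^2$ and $\|\Delta u\|\ge\phi(e_n)/e_n$. If $\mathsf A$ is leading, argue in the same way with $\Delta z+\Delta w=R_{\mathsf B}y_n-R_{\mathsf B}y$.

For (iv), apply (2.3.1) to the steps $m$ and $n$, using $\|\Delta g\|\le2r_n$ and $\|\Delta y\|\le r_n(\Lambda_m-\Lambda_n)$. □

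The usual argument bounds each quotient $\phi(e_n)/r_n$ by a multiple of $d$. Part (i) of the next lemma shows that these quotients are square summable across the scales of the error.

**Lemma 2.4.**

(i) *If $e_{n_l}\ge2\varepsilon_l$ for all $l\in I$, then $\sum_{l\in I}\phi(\varepsilon_l)^2/r_{n_l}^2\le\frac43d^2$.*

(ii) *If $(s_l)_{l\in I}$ is lacunary and $s_l\le r_{n_l}/2$, then $\sum_{l\in I}\big(\sigma_{n_l}s_l^2+\Lambda_{n_l}\psi(s_l)\big)\le\frac23d^2$.*

(iii) *$e_n\to0$.*

*Proof.* Suppose that $e_n\ge2\varepsilon>0$. As $r_n>0$ and $\Lambda_m\to\infty$, there is a least $m^*>n$ with $2r_n^2(\Lambda_{m^*}-\Lambda_n)\ge\phi(\varepsilon)$. For $n\le m<m^*$, Lemma 2.3(iv) gives $\|\hat x_m-\hat x_n\|<\varepsilon$, and so $e_m\ge\varepsilon$. Hence
$$\sum_{m\ge n,\ e_m\ge\varepsilon}\lambda_m\ \ge\ \frac{\phi(\varepsilon)}{2r_n^2}.\tag{2.4.1}$$
Thus $\sum_{m\ge n}\lambda_m\phi(e_m)\ge\phi(\varepsilon)^2/(2d^2)$. By Lemma 2.3(iii) this fails for large $n$, which proves (iii).

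For (i), we combine (2.4.1), $(*)$ and Lemma 2.3(iii):
$$\sum_{l\in I}\frac{\phi(\varepsilon_l)^2}{r_{n_l}^2}\le2\sum_m\lambda_m\sum_{l:\ \varepsilon_l\le e_m}\phi(\varepsilon_l)\le\frac83\sum_m\lambda_m\phi(e_m)\le\frac43d^2.$$

For (ii), consider the gauges $\chi_k(t):=(2-\lambda_k)t^2+\psi(t)$. From $r_k\le e_k+\bar e_k$ we get $\psi(r_k/2)\le\phi(e_k)+\psi(\bar e_k)$, and hence $\sum_k\lambda_k\chi_k(r_k/2)\le d^2/2$. If $n_l>k$, then $s_l\le r_k/2$. So the sum in (ii) equals
$$\sum_k\lambda_k\sum_{l:\ n_l>k}\chi_k(s_l)\overset{(*)}{\le}\frac43\sum_k\lambda_k\chi_k(r_k/2)\le\frac23d^2.\qquad\square$$

*Proof of Theorem 2.2(i).* By (2.1.2) with $\theta=1/3$, it suffices to show that $e_{n_l}\ge2\varepsilon_l$ for all $l\in I$ implies $\sum_l\kappa(\varepsilon_l,n_l)\le9d^2$.

The function $\chi(t):=t^2+\phi(t)^2/t^2$, with $\chi(0):=0$, is a gauge. For $i:=\min I$, Lemma 2.3(ii) gives
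$$\sum_{l\in I}\chi(\varepsilon_l)\le\tfrac43\chi(\varepsilon_i)\le\tfrac13\chi(e_{n_i})\le\tfrac13d^2.$$
Apply Lemma 1.4 to $s_l:=\min\{\varepsilon_l,r_{n_l}/2\}$. By Lemma 2.4(i),
$$\sum_{l\in I}\Big(\varepsilon_l^2+\frac{\phi(\varepsilon_l)^2}{\tilde s_l^2}\Big)\le\frac43\sum_{l\in I}\Big(\chi(\varepsilon_l)+\frac{4\phi(\varepsilon_l)^2}{r_{n_l}^2}\Big)\le\frac{68}9d^2.$$
Now use $s=\tilde s_l$ in the definition of $\kappa(\varepsilon_l,n_l)$. By Lemma 2.4(ii), the total cost is at most $(\frac{68}9+\frac23)d^2<9d^2$. □

### 2.2 Constructing Slow Runs

Let $\mathcal K:=\ell^2(\mathbb N,\mathbb C)$, regarded as a real Hilbert space. We split $v\in\mathcal K$ into its head $v(0)$ and its tail $v':=(v(1),v(2),\dots)$. We first realize a single term of (2.2.1).

**Lemma 2.5.** *Let $0<s\le\varepsilon$ and $n\in\mathbb N$, and define $t>0$ by*
$$t^2=\varepsilon^2+\phi(\varepsilon)^2/s^2+\sigma_ns^2+\Lambda_n\psi(s).$$
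*Designate either $\mathsf A$ or $\mathsf B$ as leading. There are maximally monotone $\mathsf A,\mathsf B$ on $\mathcal K$ with $0\in\mathsf A0\cap\mathsf B0$, and a point $y_0$ with $\|y_0\|^2\le t^2/2$, such that:*

(a) *Both domains lie in $C:=\{v:|v(0)|\le\varepsilon/5,\ \|v'\|\le s/5\}$. All points in the domain of the leading operator have tail $0$.*

(b) *If $(\zeta,u)$ is the difference of two points of $\mathsf{gra}(\mathsf A)$, or of two points of $\mathsf{gra}(\mathsf B)$, then*
$$\langle\zeta,u\rangle\ge2\frac{\phi(\varepsilon)}{\varepsilon^2}|\zeta(0)|^2+2\frac{\psi(s)}{s^2}\|\zeta'\|^2.$$

(c) *The iteration (2.1.1) gives $\|x_n\|,\|z_n\|\ge\varepsilon/500$.*

*Proof.* Put
$$\alpha:=\frac\varepsilon{10t},\qquad\rho:=\frac s{10t},\qquad\mu:=\frac{2\psi(s)}{s^2},\qquad\eta:=\frac1{1+\mu},\qquad h:=\frac\rho\eta.$$
Since $s\le\varepsilon\le t$ and $\psi(s)/s\le\phi(\varepsilon)/s\le t$, we have $\rho\le\alpha\le1/10$ and $h\le3/10$. Define linear maps by
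$$\begin{aligned}Wv&:=\big((1-h)v(0)+\tfrac12\sqrt h\,v(1),\ v(2),\ v(3),\dots\big),&\quad S&:=(1-\eta)\mathsf{Id}+\eta W,\\ Dv&:=\big((1-\rho)v(0),\ v'\big),&Uv&:=\big(\mathrm e^{\mathrm i\alpha}v(0),\ v'\big).\end{aligned}$$
Note that $(Sv)(0)=(1-\rho)v(0)+\frac12\sqrt{\eta\rho}\,v(1)$. Let $(S_{\mathsf A},S_{\mathsf B})$ be $(S,D)$ if $\mathsf B$ is leading, and $(D,S)$ otherwise. Set
$$T_{\mathsf B}:=US_{\mathsf B},\qquad T_{\mathsf A}:=S_{\mathsf A}U^{-1}.$$

*Step 1: the operators.* Convexity of $|\cdot|^2$ gives $|(Wv)(0)|^2\le(1-h)|v(0)|^2+\frac14|v(1)|^2$. Hence
$$\begin{aligned}\|v\|^2-\|Sv\|^2&=\eta(\|v\|^2-\|Wv\|^2)+\eta(1-\eta)\|v-Wv\|^2\\&\ge E(v)+\mu\|v-Sv\|^2,\end{aligned}$$
where $E(v):=\rho|v(0)|^2+\frac34\eta|v(1)|^2$.

Let $T\in\{US,SU^{-1}\}$ and $\xi:=\frac12(v-Tv)$. Since $|1-\mathrm e^{\pm\mathrm i\alpha}(1-\rho)|\le2\alpha$,
$$\xi'=\tfrac12(v-Sv)',\qquad|\xi(0)|\le\alpha|v(0)|+\tfrac14\sqrt{\eta\rho}\,|v(1)|.\tag{2.5.1}$$
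By the Cauchy-Schwarz inequality, $|\xi(0)|^2\le(\frac{\alpha^2}\rho+\frac\rho{12})E(v)\le\frac{5\alpha^2}{4\rho}E(v)$. As $U$ preserves norms, tails and $E$, we obtain
$$\tfrac14(\|v\|^2-\|Tv\|^2)\ge\frac\rho{5\alpha^2}|\xi(0)|^2+\mu\|\xi'\|^2.\tag{2.5.2}$$
For $T\in\{UD,DU^{-1}\}$ we have $\xi'=0$, $|\xi(0)|\le\alpha|v(0)|$ and $\|v\|^2-\|Tv\|^2\ge\rho|v(0)|^2$, so (2.5.2) holds again.

In particular $T_{\mathsf A}$ and $T_{\mathsf B}$ are nonexpansive. By Proposition 1.1, the operators
$$\mathsf A:=\mathsf M_{T_{\mathsf A}}+N_C,\qquad\mathsf B:=\mathsf M_{T_{\mathsf B}}+N_C$$
are maximally monotone. They satisfy $0\in\mathsf A0\cap\mathsf B0$ and (a). The left side of (2.5.2) equals $\langle\xi,\frac12(v+Tv)\rangle$, and $\rho/(5\alpha^2)=2st/\varepsilon^2\ge2\phi(\varepsilon)/\varepsilon^2$. So (b) follows from the linearity of $T$ and the monotonicity of $N_C$.

*Step 2: the linear iteration.* Put $m:=\eta\Lambda_n/2$ and define $f\in\mathcal K$ by
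$$f(0):=\tfrac1{10},\qquad f(j):=\sqrt h\,\max\{0,1-h|j-1-m|\}\quad(j\ge1).$$
The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral, so $\|f\|^2\le\frac1{100}+h+\frac23\le1$. The tail of $f$ has increments at most $h^{3/2}$ in absolute value and total variation at most $2\sqrt h$. Therefore
$$\sum_{j\ge1}|f(j)-f(j+1)|^2\le2h^2.\tag{2.5.3}$$

Let $\tau:=t/\sqrt2$ and $y_0:=\tau f$. We first run (2.1.1) with $\mathsf M_{T_{\mathsf A}},\mathsf M_{T_{\mathsf B}}$ in place of $\mathsf A,\mathsf B$. The rotations cancel in $T_{\mathsf A}T_{\mathsf B}$, so with $a_k:=\lambda_k/2$ we get
$$\begin{gathered}y_{k+1}=(1-a_k)y_k+a_kS_{\mathsf A}S_{\mathsf B}y_k,\\ x_k=\tfrac12(y_k-US_{\mathsf B}y_k),\qquad z_k=\tfrac12(S_{\mathsf A}S_{\mathsf B}y_k-US_{\mathsf B}y_k).\end{gathered}\tag{2.5.4}$$
All coordinates of $y_k$ are real and nonnegative, and $\|y_k\|\le\tau$. For $j\ge1$ we have $y_{k+1}(j)=(1-a_k\eta)y_k(j)+a_k\eta\,y_k(j+1)$. Thus
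$$y_k(j)=\tau\,\mathbb Ef(j+X_k)\qquad(j\ge1),\tag{2.5.5}$$
where $X_k$ is a sum of independent Bernoulli variables with means $a_0\eta,\dots,a_{k-1}\eta$.

*Step 3: the constraint $C$ does not affect the iteration.* The arguments of the two resolvents are $y_k$ and $-T_{\mathsf B}y_k$, both of norm at most $\tau$. The resolvent built from $D$ therefore returns a point with tail $0$ and head of modulus at most $\alpha\tau\le\varepsilon/5$.

The argument $v$ of the resolvent built from $S$ has tail $\pm y_k'$. By (2.5.5) and (2.5.3), $|v(1)|\le\tau\sqrt h$ and $\|(v-Sv)'\|\le\sqrt2\,\eta h\tau=\sqrt2\,\rho\tau$. So (2.5.1) gives $|\xi(0)|\le(\alpha+\rho/4)\tau\le\varepsilon/5$ and $\|\xi'\|\le s/5$.

Hence $x_k,z_k\in C$ for all $k$. Since $0\in N_C(v)$ for $v\in C$, (2.5.4) is also the iteration for $\mathsf A,\mathsf B$.

*Step 4: the error at step $n$.* For $k\le n$,
$$h^2\operatorname{Var}X_k=\rho^2\sum_{i<k}a_i(\mu+1-a_i)\le\frac{\Lambda_n\psi(s)+\sigma_ns^2/4}{100t^2}\le\frac1{100}.$$
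Put $\theta_k:=\rho(\Lambda_n-\Lambda_k)$, so that $h(m-\mathbb EX_k)=\theta_k/2$. By (2.5.5),
$$\frac{y_k(1)}{\tau\sqrt h}\ge1-h\,\mathbb E|X_k-m|\ge\frac9{10}-\frac{\theta_k}2.$$
For either order of $S$ and $D$,
$$(S_{\mathsf A}S_{\mathsf B}y_k)(0)\ge(1-2\rho)y_k(0)+\frac{(1-\rho)\rho}{2\sqrt h}\,y_k(1).$$
With $b_k:=\lambda_k\rho=\theta_k-\theta_{k+1}\in[0,1]$, it follows that
$$\frac{5y_{k+1}(0)}\tau\ge(1-b_k)\frac{5y_k(0)}\tau+b_k\Big(\frac9{10}-\frac{\theta_k}2\Big)\qquad(k<n).$$
Since $5y_0(0)/\tau=\frac12$, induction gives $5y_k(0)/\tau\ge\frac25-\frac{\theta_k}2$ for $k\le n$. Hence $y_n(0)\ge2\tau/25$.

By (2.5.4), both $x_n(0)$ and $z_n(0)$ have imaginary part $-\frac12\sin\alpha\,(S_{\mathsf B}y_n)(0)$. As $(S_{\mathsf B}y_n)(0)\ge(1-\rho)y_n(0)$, its modulus is at least
$$\frac12\cdot\frac{99}{100}\alpha\cdot\frac9{10}\cdot\frac{2\tau}{25}\ge\frac\varepsilon{500}.\qquad\square$$

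*Proof of Theorem 2.2(ii).* For $0<s_l\le\varepsilon_l$, let $t_l$ be the number defined in Lemma 2.5 from $\varepsilon_l,s_l,n_l$. First choose the $s_l$ so that $t_l^2\le\frac32\kappa(\varepsilon_l,n_l)$. By Lemma 1.4 we can then decrease them so that $(s_l)$ is lacunary and $\sum_lt_l^2\le2d^2$.

On $\mathcal H:=\bigoplus_{l\in I}\mathcal K$, let $\mathsf A,\mathsf B,y_0$ be the direct sums of the corresponding objects from Lemma 2.5. The resolvents of the summands are nonexpansive and fix $0$, so their direct sums are defined on all of $\mathcal H$. Hence $\mathsf A$ and $\mathsf B$ are maximally monotone.

The point $0$ is a zero of $\mathsf A+\mathsf B$ and a fixed point of $R_{\mathsf A}R_{\mathsf B}$, and $\|y_0\|\le d$. The iteration acts on each summand separately, so the lower bounds follow from Lemma 2.5(c).

It remains to check the moduli. Let $(\zeta,u)$ be the difference of two points in the graph of one of the operators, with $t:=\|\zeta\|>0$. Assign the scale $\varepsilon_l$ to the component $\zeta_l(0)$ and the scale $s_l$ to $\zeta_l'$. By Lemma 2.5(a), each component has norm at most $2/5$ times its scale. By $(*)$, the components of scale less than $t$ contribute at most
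$$2\cdot\tfrac43\cdot\tfrac4{25}\,t^2\le t^2/2$$
to $\|\zeta\|^2$. Every other component has a coefficient of at least $2\psi(t)/t^2$ in Lemma 2.5(b). Hence $\langle\zeta,u\rangle\ge\psi(t)$. For the leading operator all tails vanish, and the same argument gives $\langle\zeta,u\rangle\ge\phi(t)$. □

### 2.3 Uniform Rates and Individual Runs

Taking $I=\{0\}$ in Theorem 2.2 determines the worst-case error.

**Corollary 2.6.** *For $\varepsilon,d>0$ put $Q_n(\varepsilon):=\sigma_n\,\phi(\varepsilon)^2/d^2+\Lambda_n\,\psi\big(\phi(\varepsilon)/d\big)$.*

(i) *If $Q_n(\varepsilon)\ge d^2$, every run of radius $d$ has $e_n<6\varepsilon$.*

(ii) *If $Q_n(\varepsilon)\le d^2$, $\varepsilon\le d$ and $\phi(\varepsilon)\le d\varepsilon$, then some run of radius $d$, with either operator leading, has $e_n\ge\varepsilon/1000$.*

*Proof.* In (i), distinguishing $s\le\phi(\varepsilon)/d$ from $s>\phi(\varepsilon)/d$ shows that $\kappa(\varepsilon,n)\ge\varepsilon^2+d^2$. In (ii), the choice $s=\phi(\varepsilon)/d$ gives $\kappa(\varepsilon,n)\le3d^2$, and so $\kappa(\varepsilon/2,n)\le d^2$. Now apply Theorem 2.2. □

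**Definition 2.7.** A nonincreasing null sequence $(\delta_n)$ of positive numbers is *attainable* if there are a run and a constant $c>0$ with $\sup_{k\ge n}e_k\ge c\delta_n$ for all $n$.

**Corollary 2.8.** *Let $(\delta_n)$ be a nonincreasing null sequence of positive numbers, and put $n_l:=\max\{n:\delta_n\ge2^{-l}\delta_0\}$.*

(i) *$(\delta_n)$ is attainable iff $\sum_l\kappa(c2^{-l},n_l)<\infty$ for some $c>0$.*

(ii) *Suppose that there are $q\ge2$, $s_0>0$ and numbers $b_n$ with $\sigma_ns^2+\Lambda_n\psi(s)=b_ns^q$ for all $n$ and all $s\le s_0$. Put $\vartheta:=2/(q+2)$. Then $(\delta_n)$ is attainable iff, for some $c>0$,*
$$\sum_{n\ge1}\big(b_n^\vartheta-b_{n-1}^\vartheta\big)\,\phi(c\delta_n)^{q\vartheta}<\infty.$$

*Proof.* We may assume that $\delta_0=1$.

(i) If $(\delta_n)$ is attainable, there are $c>0$ and $k_l\ge n_l$ with $e_{k_l}\ge6c2^{-l}$. Apply Theorem 2.2(i) and the monotonicity of $\kappa$ in $n$.

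Conversely, Theorem 2.2(ii) gives a run with $e_{n_l}\ge c2^{-l}/500$. Given $n$, the least $l$ with $2^{-l}\le\delta_n$ satisfies $n_l\ge n$ and $2^{-l}\ge\delta_n/2$. So $\sup_{k\ge n}e_k\ge c\delta_n/1000$.

(ii) Let $\varepsilon\le s_0$ and $G:=b_n^\vartheta\phi(\varepsilon)^{q\vartheta}$. If $b_n>0$, the decreasing function $\phi(\varepsilon)^2/s^2$ and the increasing function $b_ns^q$ both equal $G$ at one point $s^*$. Their sum is therefore always at least $G$. Evaluating it at $\min\{s^*,\varepsilon\}$, we get
$$G\le\kappa(\varepsilon,n)\le2G+\varepsilon^2+\phi(\varepsilon)^2/\varepsilon^2,$$
which also holds if $b_n=0$. The last two terms are summable over $\varepsilon=c2^{-l}$.

We may assume $c\le s_0$ in both conditions. Then the series in (i) converges iff the following one does:
$$\sum_lb_{n_l}^\vartheta\,\phi(c2^{-l})^{q\vartheta}=\sum_{n\ge1}\big(b_n^\vartheta-b_{n-1}^\vartheta\big)\sum_{l:\ 2^{-l}\le\delta_n}\phi(c2^{-l})^{q\vartheta}.$$
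Since $q\vartheta\ge1$, the inner sum lies between $\phi(c\delta_n/2)^{q\vartheta}$ and $\frac43\phi(c\delta_n)^{q\vartheta}$. □

**Remark 2.9.** Attainability is unchanged if $e_n$ is replaced by $\bar e_n$, so it may always be read as a statement about $\|x_n-x\|$. Indeed, Theorem 2.2(ii) bounds both errors from below. Conversely, suppose that $\bar e_{k_l}\ge8\varepsilon_l$ for all $l$. The indices with $e_{k_l}\ge6\varepsilon_l$ have finite total cost by Theorem 2.2(i). The others satisfy $r_{k_l}\ge2\varepsilon_l$, and have finite total cost by Lemma 2.4(ii) with $s_l=\varepsilon_l$.

## 3 Douglas-Rachford Splitting Algorithm

In this section $\psi=0$, so only one operator is assumed to be uniformly monotone. For the comparison with [12], let $d\ge1$ be an integer and put
$$\Theta(l):=\min\{j\in\mathbb N:2^{-j}\le\phi(2^{-l})\}.$$
This is a modulus of uniform monotonicity in the sense of [12], and $2^{\Theta(l)}\le2/\phi(2^{-l})$ for large $l$. The bound $\mathsf M\ge r_0$ used there can be taken to be $d$, by Lemma 2.3(i).

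**Theorem 3.1** (Theorem 4.3 in [12]). *Suppose that $\sigma_n\to\infty$, and let $m(L)$ be the least $n$ with $\sigma_{n+1}\ge L$. Every run of radius $d$ has $e_n<2^{-l}$ for all*
$$n\ge\Psi_{\mathrm{DR}}(l):=m\big(4d^2(d^2+1)4^{\Theta(l)}\big).$$

### 3.1 Optimality of the Rate of Convergence

**Theorem 3.2.** *Suppose that $\sigma_n\to\infty$. For every sufficiently large $l$, some run of radius $d$ has $e_n>2^{-l-12}$ at $n=\Psi_{\mathrm{DR}}(l)$.*

*Proof.* For this $n$ we have $\sigma_n\le32d^4/\phi(2^{-l})^2$. With $\varepsilon:=2^{-l-2}$ we get $\phi(\varepsilon)\le\phi(2^{-l})/16$, and so $Q_n(\varepsilon)\le d^2/8$. Corollary 2.6(ii) applies for large $l$. □

### 3.2 The Test for Individual Runs

**Theorem 3.3.** *A nonincreasing null sequence $(\delta_n)$ of positive numbers is attainable iff, for some $c>0$,*
$$\sum_{n\ge1}\big(\sqrt{\sigma_n}-\sqrt{\sigma_{n-1}}\big)\,\phi(c\delta_n)<\infty.$$
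*For constant $\lambda_n=\lambda\in(0,2)$, the condition is $\sum_{n\ge1}\phi(c\delta_n)/\sqrt n<\infty$.*

*Proof.* Apply Corollary 2.8(ii) with $q=2$ and $b_n=\sigma_n$. □

For $\phi(t)=t^p$ with $p\ge2$ and constant $\lambda\in(0,2)$, the order $n^{-1/(2p)}(\log n)^{-\beta}$ is thus attainable exactly when $\beta>1/p$.

**Remark 3.4.** Suppose that $\sum\lambda_n(2-\lambda_n)<\infty$. Every run still has $e_n\to0$, by Lemma 2.4(iii). However, every $(\delta_n)$ is attainable, and by Corollary 2.6(ii) the runs of radius $d$ have no common rate. So the hypothesis $\sigma_n\to\infty$ in Theorem 3.1 is necessary for a uniform rate.

## 4 Peaceman-Rachford Splitting Algorithm

Now $\lambda_n=2$, so that $\sigma_n=0$ and $\Lambda_n=2n$. We take $\mathsf B$ to be leading and keep $d$ and $\Theta$ as in Section 3. For $g:\mathbb N\to\mathbb N$ put $\tilde g(n):=n+g(n)+1$.

**Theorem 4.1** (Theorems 5.2 and 5.9 in [12]). *Consider a run of radius $d$.*

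(i) *Put $P(l):=\lceil d^22^{\Theta(l)}/4\rceil$. For all $l$ and $g$ there is $n\le\tilde g^{(P(l))}(0)$ with $e_i<2^{-l}$ for all $i\in[n,n+g(n)]$.*

(ii) *If $\psi=\phi$, then $e_n<2^{-l}$ for all*
$$n\ge\Psi_{\mathrm{PR}}(l):=2^{\Theta(j)+2\lceil\log_2d\rceil-1},\quad\text{where } j:=\Theta(l)+\lceil\log_2d\rceil+2.$$

### 4.1 Optimality of the Rate of Metastability

For $\psi=0$, Remark 3.4 shows that (i) cannot be replaced by a uniform rate of convergence. The number of iterations of $\tilde g$ is also optimal, up to a factor $4$ in the accuracy.

**Theorem 4.2.** *Let $\psi=0$ and let $l$ be sufficiently large. For every nondecreasing $g$ there is a run of radius $d$ such that*
$$\forall n<\tilde g^{(P(l))}(0)\ \exists i\in[n,n+g(n)]\ \big(e_i\ge2^{-l-2}\big).$$

*Proof.* Put $\varepsilon:=2^{-l-2}$, $\mu:=\phi(2\varepsilon)/(4\varepsilon^2)$ and $F:=\{\tilde g^{(k)}(0)-1:1\le k\le P(l)\}$. As $g$ is nondecreasing, each of the intervals in question meets $F$. For large $l$,
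$$|F|\,\phi(2\varepsilon)+(1+\mu)^2\varepsilon^2\le d^2/8+\phi(2\varepsilon)+(1+\mu)^2\varepsilon^2\le d^2.\tag{4.2.1}$$

Let $a_0,b_0,a_1,b_1,\dots$ be an orthonormal basis of $\mathcal H$, and let $C$ be the closed $\varepsilon$-ball of the closed span of the $b_n$. The maximally monotone operator $\mathsf B:=\mu\mathsf{Id}+N_C$ is $\phi$-monotone, because $\phi(t)\le\mu t^2$ for $t\le2\varepsilon$.

By (4.2.1) we can choose $\beta_n\ge0$ such that
$$y_n:=\beta_na_n+(1+\mu)\varepsilon1_F(n)b_n\quad\text{satisfies}\quad\|y_n\|^2=d^2-\phi(2\varepsilon)\,|F\cap[0,n)|.$$
Then $J_{\mathsf B}y_n=\varepsilon1_F(n)b_n$ and $\|R_{\mathsf B}y_n\|^2=\|y_n\|^2-4\mu\varepsilon^21_F(n)=\|y_{n+1}\|^2$.

Both $(R_{\mathsf B}y_n)$ and $(y_{n+1})$ are orthogonal sequences. So some linear nonexpansive $V$ maps $R_{\mathsf B}y_n$ to $y_{n+1}$ for all $n$. With $\mathsf A:=\mathsf M_{-V}$ we obtain a run with $x=0$ and $e_n=\varepsilon$ for $n\in F$. □

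### 4.2 Optimality of the Rate of Convergence

**Theorem 4.3.** *Let $\psi=\phi$. For every sufficiently large $l$, some run of radius $d$ has $e_n>2^{-l-13}$ at $n=\Psi_{\mathrm{PR}}(l)$.*

*Proof.* For large $l$ we have $2^{-j}\ge\phi(2^{-l})/(16d)$ and $\Lambda_n=2n\le8d^2/\phi(2^{-j})$. With $\varepsilon:=2^{-l-3}$ we get $\phi(\varepsilon)/d\le2^{-j}/4$, and so $Q_n(\varepsilon)\le d^2/2$. Apply Corollary 2.6(ii). □

For $\phi(t)=t^2\mathrm e^{-1/t}$, the number of steps after which the error stays below $\varepsilon$ is therefore doubly exponential in $1/\varepsilon$ in the worst case. By Lemma 2.3(iii), the error first drops below $\varepsilon$ after only exponentially many steps.

**Theorem 4.4.** *Suppose that $\psi(t)=\nu t^q$ for small $t$, where $\nu>0$ and $q\ge2$. A nonincreasing null sequence $(\delta_n)$ of positive numbers is attainable iff, for some $c>0$,*
$$\sum_{n\ge1}\Big(\frac{\phi(c\delta_n)^2}n\Big)^{q/(q+2)}<\infty.$$

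*Proof.* Apply Corollary 2.8(ii) with $b_n=2\nu n$. The differences $n^\vartheta-(n-1)^\vartheta$ are comparable to $n^{-q/(q+2)}$. □

If $\phi(t)=t^p$ and $\psi(t)=t^q$ near $0$, with $2\le p\le q$, the order $n^{-1/(pq)}(\log n)^{-\beta}$ is thus attainable exactly when $\beta>(q+2)/(2pq)$.

### 4.3 Discussion of the Results (for logicians)

Both rates of convergence recalled above arise in [12] by composing two separately extracted bounds. One is a rate for $r_n\to0$, and the other converts a small residual into a small error. Theorems 3.2 and 4.3 show that the two bounds can be essentially sharp at the same step of the same run. In particular, the nesting of $\Theta$ in $\Psi_{\mathrm{PR}}$ cannot be removed by analyzing a different proof.

Our examples satisfy their moduli on the whole graph, so the lower bounds also apply under the localized hypotheses of [12]. Theorem 2.2(i), on the other hand, uses the modulus between pairs of iterates, whereas Theorem 4.3 of [12] needs it only between an iterate and $x$. We do not claim the summability test under that weaker hypothesis.

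Finally, when only $\mathsf B$ is uniformly monotone, even a computable Peaceman-Rachford run need not have a computable rate. We use a Specker-type construction; see [11] for such examples for Krasnoselski-Mann iterations.

Let $(b_{i,k})$ be the standard basis of $\ell^2(\mathbb N^2)$, and let $Sb_{i,k}:=b_{i,k+1}$. Let $V$ be the closed span of those $b_{i,k}$ for which the $i$-th Turing machine halts after exactly $k$ steps. Take
$$\mathsf A:=\mathsf M_S,\qquad\mathsf B:=\mathsf{Id}+N_V,\qquad y_0:=\sum_i2^{-i}b_{i,0}.$$
Then $\mathsf B$ is strongly monotone, $x=0$, and the resolvents $\frac12(\mathsf{Id}-S)$ and $\frac12P_V$ are computable linear maps. We have $y_{n+1}=SP_{V^\perp}y_n$, so $\|x_n\|\ge2^{-i-1}$ if the $i$-th machine halts after exactly $n$ steps. Any rate of convergence for $x_n\to0$ therefore decides the halting problem.
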